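\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Ant}{Ant}
\DeclareMathOperator{\IV}{IV}
\DeclareMathOperator{\IA}{IA}
\newcommand{\und}{\mathrel{\text{---}}}

\title{A short proof of the characterization of\\ separation equivalence for separable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Meek and Sadeghi that characterizes separation equivalence of separable mixed graphs by minimal inducing walks, by minimal discriminating inducing walks, and by induced arrowheads. Cycles and multiple edges are allowed. The proof rests on two facts: reorienting a graph along a suitable preorder preserves its minimal inducing walks, and collider walks in an anterial graph can be rerouted towards a given set. We show by example that the characterization by discriminating walks needs a small correction in its wording. The same two facts yield the anterial and canonical representatives of an equivalence class and the correctness of the SGI structure identification algorithm.
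\end{abstract}

\section{Introduction}

A graphical model specifies conditional independences through separation in a graph. Distinct graphs can have the same separations, and then no independence test can tell them apart. A description of this equivalence therefore determines what can be learned about a graph from such tests.

The equivalence has been described for successively larger families of graphs. Apart from the adjacencies, the invariants are the unshielded colliders for directed acyclic graphs \cite{VP}, the complexes for chain graphs \cite{Fry}, and the minimal collider paths for maximal ancestral graphs \cite{ZZL}. Other criteria for the last family are given in \cite{SR,ARS,HE}. Meek and Sadeghi \cite{MS} recently treated all \emph{separable} graphs, the mixed graphs in which any two non-adjacent vertices can be separated. They showed that the equivalence class of such a graph is determined by its adjacencies together with any one of three things: its minimal inducing walks, its minimal discriminating inducing walks, or its induced arrowheads. Their proof, the only one we know of, uses more than thirty lemmas. It decomposes open walks into treks and collider walks, decomposes inducing walks recursively, and analyzes the chords of the pieces.

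In this paper we prove the theorem without these decompositions. We first observe that any preorder on the vertices turns a graph into an anterial graph, and we give a simple condition under which this leaves the minimal inducing walks unchanged. Applied to the anterior relation, this removes cycles and multiple edges. Applied to a preorder defined by the separations alone, it shows that equivalent graphs have the same minimal inducing walks. For the converse we use a single rerouting step, which replaces a vertex of a collider walk by one that is closer to a given set. The same step shows that it suffices to compare discriminating walks.

One part of the theorem needs care. A walk that is discriminating in one graph has a counterpart in every equivalent separable graph, but we show by example that the counterpart need not be discriminating. We word that characterization accordingly. Our version implies the sufficiency claimed in \cite{MS} and corrects the claim of necessity.

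Finally, we obtain from the same tools three further results of \cite{MS}: essentially separable graphs are exactly the essentially acyclic graphs, induced arrowheads give a canonical representative, and the SGI algorithm finds that representative. All proofs are in the appendices, and none relies on an outside result.

\section{Preliminaries}

In this section we fix the terminology, which is largely that of \cite{MS}.

\subsection{Mixed graphs and walks}

A \emph{graph} has a finite vertex set $V$, no loops, and edges of the types $a\und b$, $a\to b$ and $a\leftrightarrow b$. A pair of vertices may carry several edges. Each end of an edge is marked by a \emph{tail} or an \emph{arrowhead}, and the edge is \emph{into} $b$ if it has an arrowhead at $b$. Undirected and bidirected edges are \emph{symmetric}.

We denote a walk of length $n$ by its vertex sequence $(v_0,\dots,v_n)$, the choice of edges being understood. Vertices and edges may repeat. An arrowhead on the edge from $v_k$ to $v_{k+1}$ is \emph{forward} if it is at $v_{k+1}$ and \emph{backward} if it is at $v_k$. The \emph{sections} of a walk are its maximal undirected subwalks, which may be single vertices. A \emph{collider section} is one that is preceded and followed by an edge into it. All other sections, including the first and the last, are \emph{non-collider sections}.

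A walk is \emph{anterior} if it has no backward arrowhead. We write $a\le_G b$ if $G$ has an anterior walk, possibly of length zero, from $a$ to $b$. (The order is written the other way round in \cite{MS}.) We put
\[
\Ant_G(S)=\{a : a\le_G b\text{ for some } b\in S\}
\]
and call sets of this form \emph{anterior sets}. A graph is \emph{acyclic} if no closed anterior walk contains a directed edge. It is \emph{anterial} \cite{Sad16} if it has at most one edge on each pair, and an edge between $a$ and $b$ has a tail at $a$ exactly when $a\le_G b$. Anterial graphs are acyclic.

\subsection{Separation and induced arrowheads}

Let $i\ne j$ and $C\subseteq V\setminus\{i,j\}$. A walk between $i$ and $j$ is \emph{connecting} given $C$ if its collider sections meet $C$ and its non-collider sections avoid $C$. If there is no such walk then $C$ \emph{separates} $i$ and $j$. A pair is \emph{separable} if some set separates it, and a graph is \emph{separable} if all its non-adjacent pairs are. Adjacent pairs are never separable. Two graphs on $V$ are \emph{separation equivalent}, written $G\equiv H$, if they have the same separations.

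When $C$ separates $i$ and $j$, the set $\IV(i,j,C)$ of \emph{inducing vertices} consists of those $b\notin C\cup\{i,j\}$ for which $C\cup\{b\}$ does not separate them. A pair $b,d$ that is not separable has an \emph{induced arrowhead} at $b$ if some set $\IV(i,j,C)$ contains $b$ but not $d$.

\subsection{Collider walks and inducing walks}\label{sec:walks}

A \emph{collider walk} is a walk $(v_0,\dots,v_n)$, $n\ge1$, whose internal vertices all lie on collider sections. Thus it is a single edge, or its first edge is into $v_1$, its last edge is into $v_{n-1}$, and its other edges are symmetric. A \emph{collider trisection} is a collider walk with exactly one collider section.

An \emph{inducing walk} is a collider walk whose endpoints are distinct and non-adjacent. A \emph{shortening} of an inducing walk $\omega$ is a shorter collider walk with the same endpoints that uses only vertices of $\omega$, and $\omega$ is \emph{minimal} if it has no shortening.\footnote{The description of minimality by chords in \cite[Lemma D.1]{MS} corresponds to requiring that a shortening follow a subsequence of $\omega$. Our statements and proofs hold word for word under either convention.} Every inducing walk is minimal or has a minimal shortening. The internal vertices of a minimal inducing walk are distinct from each other, but one of them may equal an endpoint, as in $i\leftrightarrow a\leftrightarrow i\und b\leftarrow j$.

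A collider section of an inducing walk between $i$ and $j$ is \emph{discriminated} if it lies outside $\Ant_G(\{i,j\})$. The walk is \emph{self-inducing} if it has no discriminated section and \emph{discriminating} if it has exactly one.

Two collider walks are \emph{equivalent} if they have the same vertex sequence and the same sections, and hence the same endmarks at internal positions. Two graphs have the \emph{same minimal inducing walks} if each minimal inducing walk of either is equivalent to one of the other.

When two graphs with the same adjacencies are being compared, we call a collider walk of one \emph{shared} if it is equivalent to a collider walk of the other. If all minimal inducing walks of both graphs are shared, then the graphs have the same minimal inducing walks. Indeed, a minimal shortening of the counterpart of $\omega$ would itself be shared, and so would shorten $\omega$.

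\section{Admissible preorders and anterial graphs}

In this section we describe when the edges of a graph can be reoriented without affecting its minimal inducing walks.

For a preorder $\le$ on $V$, let $G[\le]$ be the graph with one edge for each adjacent pair $a,b$ of $G$, this edge having a tail at $a$ exactly when $a\le b$. Its anterior relation is contained in $\le$, so $G[\le]$ is anterial. We call $\le$ \emph{admissible} for $G$ if
\begin{enumerate}
\item[(i)] $a\le_G b$ implies $a\le b$, and
\item[(ii)] no inducing walk of $G$ has an endpoint $d$ such that $v\le d$ for all its internal vertices $v$.
\end{enumerate}
By (i), passing from $G$ to $G[\le]$ can only remove arrowheads. Condition (ii) limits which ones are removed. For instance, in $a\to b\leftarrow c$ it forbids both $b\le a$ and $b\le c$.

\begin{theorem}\label{thm:preorder}
If $\le$ is admissible for $G$, then $G$ and $G[\le]$ have the same minimal inducing walks.
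\end{theorem}

The graph $G[\le_G]$ is the output of the Anterialize algorithm of \cite{MS}. The next two corollaries recover Theorems 5.3 and 5.1 of that paper.

\begin{corollary}\label{cor:anterial}
If $G$ is separable, then $G[\le_G]$ is a separable anterial graph with the same anterior relation, the same minimal inducing walks and the same separations as $G$.
\end{corollary}

\begin{corollary}\label{cor:acyclic}
A graph is equivalent to a separable graph if and only if it is equivalent to an acyclic graph.
\end{corollary}

\section{Characterizations of separation equivalence}

In this section we state the main theorem, which combines Theorems 7.1, 7.2 and 8.2 of \cite{MS}, and the three propositions from which we derive it.

\begin{theorem}\label{thm:main}
For separable graphs $G$ and $H$ on $V$, the following are equivalent.
\begin{enumerate}
\item[(1)] $G\equiv H$.
\item[(2)] $G$ and $H$ have the same separable pairs and the same induced arrowheads.
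\item[(3)] $G$ and $H$ have the same adjacencies and the same minimal inducing walks.
\item[(4)] $G$ and $H$ have the same adjacencies, and every minimal discriminating inducing walk of either graph is equivalent to a minimal inducing walk of the other.
\end{enumerate}
\end{theorem}

\subsection{Graphical characterizations}

By Corollary~\ref{cor:anterial}, conditions (3) and (4) need only be studied for anterial graphs. The first proposition does not even require separability.

\begin{proposition}\label{prop:sufficient}
Anterial graphs with the same adjacencies and the same minimal inducing walks are separation equivalent.
\end{proposition}

\begin{proposition}\label{prop:discriminating}
Let $G$ and $H$ be separable anterial graphs with the same adjacencies. If all minimal discriminating inducing walks of both graphs are shared, then so are all their minimal inducing walks.
\end{proposition}

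In \cite{MS}, the counterpart in (4) is also required to be discriminating. That condition implies (4), so it is sufficient for equivalence. It is not necessary. Let $G$ and $H$ both have the edges
\[
i\to a,\qquad i\to x,\qquad x\to j,\qquad a\leftrightarrow b,\qquad x\leftrightarrow b,\qquad j\leftrightarrow b,
\]
and add $a\to x$ to $G$ and $x\to a$ to $H$. In both graphs the minimal inducing walks are, up to reversal,
\[
(i,a,b),\qquad (i,x,b),\qquad (a,b,j),\qquad (i,a,b,j),\qquad (i,x,b,j).
\]
None is self-inducing, so both graphs are separable (Corollary~\ref{cor:basic}), and $G\equiv H$ by (3). The walk $(i,a,b,j)$ is discriminating in $G$, because $a\to x\to j$. In $H$ it has two discriminated sections.

\subsection{Separational characterization}

Write $b\preceq_G d$ if every set $\IV(i,j,C)$ of $G$ that contains $b$ also contains $d$. This is a preorder, and it depends only on the separations of $G$. An adjacent pair $b,d$ has an induced arrowhead at $b$ exactly when $b\not\preceq_G d$. Hence
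\[
\IA(G)=G[\preceq_G]
\]
is the graph with the adjacencies of $G$ whose arrowheads are the induced arrowheads. It is called $\operatorname{InducedArrowheads}(G)$ in \cite{MS}.

\begin{proposition}\label{prop:admissible}
If $G$ is separable, then $\preceq_G$ is admissible for $G$.
\end{proposition}

By Theorem~\ref{thm:preorder}, the minimal inducing walks of $G$ can therefore be read from $\IA(G)$.

\section{Representing and identifying equivalence classes}

In this section we apply the preceding results to the representation and identification problems. The first theorem contains the results of \cite[Section 9]{MS}.

\begin{theorem}\label{thm:canonical}
Let $G$ and $H$ be separable. Then $\IA(G)$ is a separable anterial graph equivalent to $G$, and $G\equiv H$ if and only if $\IA(G)=\IA(H)$. In that case each arrowhead of $\IA(G)$ appears on every edge of $H$ between the same pair.
\end{theorem}

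Next we recall the SGI algorithm. For adjacent vertices $a,b$ of a graph $K$, let $N_K(a,b)$ be the set of vertices other than $a$ that are joined to $a$ by a collider walk of $K$ lying in $\Ant_K(\{a,b\})$. This set contains $b$. Let $\beta(K)$ be the largest size of such a set, or $0$ if $K$ has no edges. The algorithm starts with the complete undirected graph $K$ and with $s=0$, and repeats the following steps while $s<\beta(K)$.
\begin{enumerate}
\item For each pair $i,j$ adjacent in $K$, test the subsets $C$ of $\Ant_K(\{i,j\})\setminus\{i,j\}$ of size $s$. Whenever $C$ separates $i$ and $j$, delete their edge, compute $\IV(i,j,C)$, and put an arrowhead at $b$ on every edge that joins a vertex $b\in\IV(i,j,C)$ to a vertex outside this set.
\item Increase $s$ by one.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 10.4]{MS}}]\label{thm:sgi}
If the tests are answered according to a graph equivalent to a separable graph $G$, then the algorithm ends with $K=\IA(G)$.
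\end{theorem}

\section{Discussion}

In this section we record where the ingredients of the proof come from and what we have left aside.

\subsection{Related arguments}

The characterizations, the notion of an induced arrowhead, and the algorithms are due to Meek and Sadeghi \cite{MS}. Appendix~\ref{app:separation} adapts the standard moralization and augmentation criteria \cite{LDLL,Fry,RS,Ric}. Lemma~\ref{lem:open} and Corollary~\ref{cor:basic}(a) also appear in \cite{MS}, and the addition of edges in the proof of Corollary~\ref{cor:acyclic} follows \cite{LS}.

Orienting a skeleton by a preorder, and enlarging separating sets along a preorder, are ideas from \cite{Sad17}. Removing arrowheads to reach a largest equivalent graph goes back to \cite{Fry}. Our rerouting step is a relative of the discriminating path arguments of \cite{SR,ARS}. The device of choosing colliders close to the conditioning set is used in \cite{ARS}, where it is also noted that discriminating paths can differ between equivalent ancestral graphs. What we add is the admissibility condition with Theorem~\ref{thm:preorder}, and a form of rerouting that handles sections and acts on one collider walk at a time.

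\subsection{Results not treated}

We have not revisited the separational characterizations of essential graph families in \cite[Section 6]{MS}, or the bound in \cite{MS} on the number of tests made by SGI.

\appendix

\section{Proofs related to vertex separation}\label{app:separation}

We use two elementary properties of walks.
\begin{enumerate}
\item[(W1)] If one edge has a forward arrowhead and a later edge has a backward arrowhead, then the subwalk that begins and ends with these edges contains a collider trisection.
\item[(W2)] From a vertex on a non-collider section, the walk can be followed in some direction along an anterior subwalk that either reaches an endpoint, or contains a directed edge and reaches a collider section.
\end{enumerate}
For (W1), take a closest such pair of edges. For (W2), if the section is not the first or last, leave it by a tail and continue until an opposing arrowhead or an endpoint is met.

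In this appendix $S=C\cup\{i,j\}$. A walk between $i$ and $j$ is \emph{open} given $C$ if its collider sections lie in $\Ant_G(S)$ and its non-collider sections avoid $C$.

\begin{lemma}\label{lem:open}
If some walk between $i$ and $j$ is open given $C$, then $C$ does not separate $i$ and $j$.
\end{lemma}

\begin{proof}
Suppose that a collider section of an open walk avoids $C$. Take a vertex $w$ on it and a shortest anterior walk $\rho$ from $w$ to $S$. If $\rho$ ends in $C$, insert $\rho$ followed by its reverse at $w$. The section at the turning point is then a collider section meeting $C$, and the other new sections are non-collider sections avoiding $C$. If $\rho$ ends at $i$ or $j$, use it to replace the part of the walk between $w$ and that endpoint. All new sections, including that of $w$, are then non-collider sections avoiding $C$. In both cases the walk stays open and has fewer collider sections avoiding $C$. Repeating this gives a connecting walk.
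\end{proof}

For $A\subseteq V$, the \emph{augmented graph} $G^A$ is the undirected graph on $A$ in which distinct vertices are adjacent if they are joined by a collider walk of $G$ lying in $A$. We say that such a walk \emph{realizes} the edge. Every edge is realized by an edge of $G$ or a minimal inducing walk, so $G^A$ depends only on the adjacencies and the minimal inducing walks of $G$.

\begin{lemma}\label{lem:augment}
\begin{enumerate}
\item[(a)] If $C$ does not separate $i$ and $j$, and $A=\Ant_G(S)$, then $G^A$ has a path from $i$ to $j$ avoiding $C$.
\item[(b)] Let $A$ be any set such that each edge of $G^A$ is realized by a walk whose internal vertices lie in $\Ant_G(S)$. If $G^A$ has a path from $i$ to $j$ avoiding $C$, then $C$ does not separate $i$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A connecting walk lies in $A$ by (W2). Cut it at every position on a non-collider section. The pieces are collider walks with endpoints outside $C$.

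(b) Take a shortest such path $(u_0,\dots,u_m)$ and concatenate the given realizations of its edges. The internal vertices of each piece remain on collider sections. If some junction $u_k$ also lay on a collider section, the stretch between the nearest junctions on either side that do not would be a collider walk in $A$, giving a shorter path. So the junctions lie on non-collider sections, the walk is open, and Lemma~\ref{lem:open} applies.
\end{proof}

\begin{corollary}\label{cor:basic}
\begin{enumerate}
\item[(a)] A graph is separable if and only if it has no self-inducing walk.
\item[(b)] Two graphs are equivalent if they have the same anterior relation and the same augmented graph on every anterior set.
\end{enumerate}
\end{corollary}

\begin{proof}
A self-inducing walk is open given every $C$. If non-adjacent vertices $i,j$ are joined by no such walk, then $\Ant_G(\{i,j\})\setminus\{i,j\}$ separates them by Lemma~\ref{lem:augment}(a). This proves (a). For (b), use both parts of Lemma~\ref{lem:augment} with $A=\Ant_G(S)$.
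\end{proof}

\section{Proofs related to admissible preorders}

\begin{proof}[Proof of Theorem~\ref{thm:preorder}]
By Section~\ref{sec:walks}, it suffices to show that each minimal inducing walk $\omega=(v_0,\dots,v_n)$ of either graph is shared.

\smallskip\noindent\emph{Case 1: $\omega$ is in $G$.}
Call a subwalk $(v_r,\dots,v_s)$ with $s\ge r+2$ \emph{low} if it is a collider walk whose internal vertices are all $\le v_r$ or all $\le v_s$. We claim that there is no low subwalk.

Otherwise take a longest one. If $r>0$ and $v_r\le v_s$, then prepending the section of $v_r$ and the edge before that section gives a longer low subwalk. So $v_r\not\le v_s$ if $r>0$, and likewise $v_s\not\le v_r$ if $s<n$. By (ii) the subwalk is not an inducing walk. In particular it is not all of $\omega$, so $v_r\ne v_s$, and hence $v_r$ and $v_s$ are adjacent. By (i), an edge between them is into $v_r$ if $r>0$ and into $v_s$ if $s<n$. Replacing the subwalk by this edge shortens $\omega$, a contradiction.

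In particular, no collider trisection on $\omega$ is low. The vertices of a section are equivalent under $\le$, so every arrowhead of $\omega$ at an internal position is kept in $G[\le]$. Undirected edges are kept as well, and $\omega$ is shared.

\smallskip\noindent\emph{Case 2: $\omega$ is in $G[\le]$.}
Choose any edges of $G$ along the vertex sequence of $\omega$. By (i) they carry all the arrowheads of $\omega$, so we need only show that those within a collider section $\sigma$ of $\omega$ are undirected.

Suppose that one has an arrowhead. Reversing $\omega$ if necessary, we take it to be backward. The edge before $\sigma$ has a forward arrowhead, so by (W1) $G$ has a collider trisection $(v_r,\dots,v_s)$ with $v_{r+1},\dots,v_s$ on $\sigma$. These last vertices are equivalent under $\le$. We have $v_r\ne v_s$, since either $v_r$ is on $\sigma$, whose vertices are distinct, or $v_{r+1}\not\le v_r$. By (ii), $v_r$ and $v_s$ are therefore adjacent. In $G[\le]$ their edge has the same endmarks as the edge between $v_r$ and $v_{r+1}$. It thus shortens $\omega$, a contradiction.
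\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anterial}]
The preorder $\le_G$ is admissible by Corollary~\ref{cor:basic}(a), so the two graphs have the same minimal inducing walks. They have the same anterior relation by construction, and so are equivalent by Corollary~\ref{cor:basic}(b). Since they also have the same adjacencies, $G[\le_G]$ is separable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:acyclic}]
One direction follows from Corollary~\ref{cor:anterial}. For the other, let $G$ be acyclic with a self-inducing walk $\omega$ from $u$ to $v$. Join $u$ and $v$ by an edge with the endmarks that $\omega$ has at its two ends. If $\omega$ begins with $u\to w$, then $w\not\le_G u$, so $w\le_G v$; hence $u\le_G v$ and $v\not\le_G u$. The same holds at the other end. So the new edge is not undirected, and it preserves acyclicity and the anterior relation. It also preserves the augmented graphs on anterior sets, because $\omega$ can be substituted for it in any collider walk. By Corollary~\ref{cor:basic}, repeating this step leads to an equivalent separable graph.
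\end{proof}

\section{Proofs related to separation equivalence}

\subsection{Rerouting a collider walk}

A \emph{half walk} is a walk $(x_0,\dots,x_k)$, $k\ge1$, whose first edge is into $x_1$ and whose other edges are symmetric. Cutting a collider walk at an internal position gives two half walks ending there. Conversely, two half walks ending at the same vertex join to form a collider walk.

\begin{lemma}\label{lem:reroute}
Let $G$ and $H$ be anterial graphs with the same adjacencies. Let $\gamma=(x_0,\dots,x_r,d)$ be a collider walk of $G$, and suppose that every minimal inducing walk of $G$ no longer than $\gamma$ is shared.
\begin{enumerate}
\item[(a)] If $x_1,\dots,x_r\le_H d$, then $x_0$ and $d$ are equal or adjacent.
\item[(b)] Let $1\le k\le r$. If $x_k,\dots,x_r\le_H d$, and $(x_0,\dots,x_k)$ is a half walk of $H$ with the same sections as in $G$, then $(x_0,\dots,x_l,d)$ is a half walk of $H$ for some $l<k$.
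\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $\gamma$, or a shortening of it, is a minimal inducing walk. Its last internal vertex $w$ is adjacent to $d$, so $w\notin\{x_0,d\}$ and $w\le_H d$. The walk is shared, so the edge of $H$ between $d$ and $w$ is into $w$. This is impossible in an anterial graph.

(b) Let $l\ge0$ be least such that $x_{l+1},\dots,x_r\le_H d$. Then $l<k$. If $l>0$ then $x_l\not\le_H d$, so the symmetric edge between $x_l$ and $x_{l+1}$ is bidirected. Whether or not $l>0$, that edge is therefore into $x_{l+1}$ in both graphs. In $H$ this gives $x_{l+1}\not\le_H x_l$, and hence $d\not\le_H x_l$. In $G$ it shows that $(x_l,\dots,x_r,d)$ is a collider walk, so $x_l$ and $d$ are adjacent by (a). Their edge in $H$ is into $d$, and it is also into $x_l$ if $l>0$.
\end{proof}

\subsection{From minimal inducing walks to equivalence}

\begin{proof}[Proof of Proposition~\ref{prop:sufficient}]
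Call the graphs $G$ and $H$, and suppose that $C$ does not separate $i$ and $j$ in $H$. By symmetry it suffices to show the same in $G$. Put $S=C\cup\{i,j\}$ and $A=\Ant_H(S)$. We have $G^A=H^A$, so by Lemma~\ref{lem:augment} it is enough to realize each edge $uv$ of this graph by a collider walk of $G$ whose internal vertices lie in $\Ant_G(S)$. We may assume that $u$ and $v$ are not adjacent in $G$.

For $w\in A$, let $\delta(w)$ be the length of a shortest anterior walk from $w$ to $S$ in $H$. Among the collider walks of $H$ between $u$ and $v$ that lie in $A$, choose $\omega$ to minimize first the sum of $\delta$ over its set of vertices other than $u$ and $v$, and then its length. Then $\omega$ is minimal, and hence shared.

Suppose that a vertex $t\notin\{u,v\}$ of $\omega$ lies outside $\Ant_G(S)$. Let $(t=p_0,p_1,\dots)$ be a shortest anterior walk from $t$ to $S$ in $H$. In $G$ this walk has a first backward arrowhead, say at $p_s$. Put $d=p_{s+1}$. If an earlier edge had a forward arrowhead in $G$, then (W1) would give a collider trisection $(p_l,\dots,p_s,d)$ in $G$. By Lemma~\ref{lem:reroute}(a), $p_l$ would be adjacent to $d$. Their edge in $H$ would have a tail at $p_l$, giving a shorter anterior walk. So $(p_0,\dots,p_s)$ is undirected in $G$.

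It follows that the part of $\omega$ from $u$ to $t$, continued along $(p_0,\dots,p_s,d)$, is a collider walk of $G$. By Lemma~\ref{lem:reroute}(b) with $x_k=t$, the graph $H$ has a half walk from $u$ to $d$ that leaves $\omega$ before $t$ and steps directly to $d$. The same holds from $v$. Joining the two gives a collider walk of $H$ in $A$ that omits $t$ and has no new vertex except possibly $d$. Since $\delta(d)<\delta(t)$, this contradicts the choice of $\omega$.

Finally, suppose that $u$ occurs as an internal vertex of $\omega$. By minimality, the next edge towards $v$ is undirected, and it leads to a vertex other than $u$ and $v$. So $u\in\Ant_G(S)$, and similarly for $v$. Thus all internal vertices of $\omega$ lie in $\Ant_G(S)$.
\end{proof}

\subsection{From discriminating walks to minimal inducing walks}

\begin{proof}[Proof of Proposition~\ref{prop:discriminating}]
Suppose not, and let $\omega=(v_0,\dots,v_n)$ be a shortest minimal inducing walk, in either graph, that is not shared. Say it is in $G$. It is neither self-inducing nor discriminating, so it has at least two discriminated sections. Let $\sigma=(v_p,\dots,v_q)$ be maximal among these under $\le_G$, and let $\tau$ be maximal among the rest. Reversing $\omega$ if necessary, we assume that $\sigma$ precedes $\tau$.

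\smallskip\noindent\emph{Step 1: the parts of $\omega$ on either side of $\sigma$.}
Let $y=v_m$, with $m\ge2$, be the first vertex of a discriminated section. Then $y\ne v_0$, and $y$ is not adjacent to $v_0$, since the edge would be into $y$ and would shorten $\omega$. Let $k\ge1$ be least such that some edge of $G$ between $y$ and $v_k$ is into $v_k$. As $v_{m-1}\leftrightarrow y$, we have $k<m$.

The inducing walk $(v_0,\dots,v_k,y)$ is minimal. Indeed, by the choice of $k$ a shortening would also end with $v_k,y$, and its part up to $v_k$ could be used to shorten $\omega$. Being shorter than $\omega$, this walk is shared. If its last edge is bidirected, then $k=m-1$ by the minimality of $\omega$. Otherwise $y\to v_k$, and $v_k$ lies on a discriminated section strictly above that of $y$.

Take $y$ to be the first vertex of $\tau$. The only discriminated section that can be strictly above $\tau$ is $\sigma$, so $k\ge p$ in both cases. Hence $(v_0,\dots,v_p)$ is a half walk of $H$ with the same sections as in $G$. Next apply the argument to the reverse of $\omega$ with $y=v_q$. No discriminated section is strictly above $\sigma$, so $(v_q,\dots,v_n)$ is shared.

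\smallskip\noindent\emph{Step 2: the section $\sigma$.}
The path $(v_{p-1},\dots,v_q)$ has no chord. Indeed, $G$ is anterial, so a chord between $v_a$ and $v_b$, with $b>a+1$, would have the same endmarks as the edge between $v_a$ and $v_{a+1}$, and would shorten $\omega$. Likewise $(v_p,\dots,v_{q+1})$ has no chord.

Consider the walk $\pi=(v_{p-1},\dots,v_{q+1})$ in $H$. It is not a collider trisection, since by Step~1 $\omega$ would then be shared. Nor does it properly contain one. Such a trisection would be a chordless path, hence a minimal inducing walk shorter than $\omega$, hence shared; but its first or last edge is undirected in $G$. The first edge of $\pi$ has a forward arrowhead, so by (W1) no later edge has a backward one. Thus $v_p,\dots,v_q\le_H v_{q+1}$.

\smallskip\noindent\emph{Step 3: rerouting.}
Lemma~\ref{lem:reroute}(b), applied to $(v_0,\dots,v_{q+1})$, gives a half walk $(v_0,\dots,v_l,v_{q+1})$ of $H$ with $l<p$. Joining it to the half walk $(v_n,\dots,v_{q+1})$ gives an inducing walk of $H$ along a proper subsequence of $\omega$. This walk, or a minimal shortening of it, is shared. That contradicts the minimality of $\omega$ in $G$.
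\end{proof}

\subsection{Induced arrowheads}

\begin{proof}[Proof of Proposition~\ref{prop:admissible}]
(i) By Corollary~\ref{cor:anterial} we may assume for this part that $G$ is anterial. Let $b\le_G d$ and $b\in\IV(i,j,C)$, and let $\omega$ be a walk between $i$ and $j$ that is connecting given $C\cup\{b\}$. Then $d\notin\Ant_G(C\cup\{i,j\})$, as otherwise $\omega$ would be open given $C$. If $d$ lay on a non-collider section of $\omega$, then (W2) would therefore give an anterior walk from $d$ to $b$ containing a directed edge, contrary to acyclicity. So $\omega$ is open given $C\cup\{d\}$, and $d\in\IV(i,j,C)$.

(ii) Let $i$ and $j$ be distinct and non-adjacent, and let $C$ be an inclusion-maximal set separating them. Then $\IV(i,j,C)=V\setminus(C\cup\{i,j\})$, so every vertex $v\preceq_G j$ lies in $C\cup\{i,j\}$. A collider walk between $i$ and $j$ whose internal vertices are all $\preceq_G j$ would thus be open given $C$, contrary to Lemma~\ref{lem:open}.
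\end{proof}

\subsection{The characterization theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (2) refers only to separations, so (1) implies (2). For separable graphs, (2) says that $\IA(G)=\IA(H)$. This gives (3) by Proposition~\ref{prop:admissible} and Theorem~\ref{thm:preorder}. Clearly (3) implies (4). Finally, by Corollary~\ref{cor:anterial}, conditions (1) and (4) are unaffected when $G$ and $H$ are replaced by $G[\le_G]$ and $H[\le_H]$. For these graphs, (4) implies (1) by Propositions~\ref{prop:discriminating} and~\ref{prop:sufficient}.
\end{proof}

\section{Proofs related to representation and identification}

\begin{lemma}\label{lem:equivalent}
If $G$ is separable and $\le$ is admissible for $G$, then $G[\le]$ is separable and equivalent to $G$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:preorder}, Corollary~\ref{cor:anterial} and Proposition~\ref{prop:sufficient}, we have $G[\le]\equiv G[\le_G]\equiv G$. These graphs have the same adjacencies, so all are separable.
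\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
The first assertion follows from Proposition~\ref{prop:admissible} and Lemma~\ref{lem:equivalent}. The second is the equivalence of (1) and (2) in Theorem~\ref{thm:main}. The third is condition (i) for $\preceq_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgi}]
The algorithm stops because $\beta(K)<|V|$. Let $K$ be the final graph, and write $b\le d$ if every set $\IV(i,j,C)$ computed during the run that contains $b$ also contains $d$. An edge of $K$ between $b$ and $d$ has a tail at $b$ exactly when $b\le d$. The preorder $\le$ contains $\preceq_G$, and hence $\le_G$. No adjacency of $G$ is ever deleted, so the anterior relation of the current graph contains $\le_G$ throughout the run.

\smallskip\noindent\emph{Claim.} Let $A$ be an anterior set of $G$. Suppose that the edge of every separable pair $u,v$ with $\Ant_G(\{u,v\})\subsetneq A$ has been deleted. Then $\le$ is admissible for the subgraph of $G$ induced by $A$.

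\smallskip
Otherwise take a shortest inducing walk $\omega$ in $A$, from some $u$ to some $v$, whose internal vertices are all $\le v$. As $G$ is separable, $\omega$ has a discriminated section. Let $y$ be the last vertex of the first one. Suppose that there is a second. If $y$ is adjacent to $v$, their edge is into $y$, and following $\omega$ to $y$ and then this edge gives a shorter walk of the same kind. If not, the part of $\omega$ from $y$ to $v$ is such a walk. So $\omega$ is discriminating.

Since $y\in A\setminus\Ant_G(\{u,v\})$, the edge between $u$ and $v$ was deleted using some set $C$. The walk $\omega$ is not open given $C$, but it is open given $C\cup\{y\}$. So the computed set $\IV(u,v,C)$ contains $y$ and not $v$. This contradicts $y\le v$ and proves the claim.

\smallskip
Suppose that some pair $a,b$ is adjacent in $K$ but not in $G$, and choose it so that $A=\Ant_G(\{a,b\})$ is inclusion-minimal. By the claim and Theorem~\ref{thm:preorder}, every minimal inducing walk of $G$ in $A$ is equivalent to a collider walk of $K$. Hence the set $D$ of neighbours of $a$ in $G^A$ is contained in $N_K(a,b)$. As $G$ is separable, $b\notin D$. So $|D|<\beta(K)$, and $D$ separates $a$ and $b$ by Lemma~\ref{lem:augment}(a). The algorithm therefore tested $D$ when $s=|D|$ and deleted the edge, a contradiction.

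Thus $K=G[\le]$. The claim with $A=V$ and Lemma~\ref{lem:equivalent} show that $K$ is separable and equivalent to $G$. By Theorem~\ref{thm:canonical}, $K$ has every arrowhead of $\IA(G)$. It has no others, because $\le$ contains $\preceq_G$.
\end{proof}

\end{document}
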